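# Datasets with polylogarithmically many halfspace depth values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The halfspace depth of a finite Borel measure takes finitely many values exactly when the measure has finite support. We ask how few values there can be for a dataset of $n$ distinct points of equal weight, with no assumption of general position. For all $d\ge5$ and $n\ge2$ we construct such a dataset in $\mathbb R^d$ whose depth takes only $O((\log n)^8)$ values on the whole space. In any fixed dimension the number of values is at least of order $\log n$, so the construction is optimal up to the power of the logarithm. No such datasets exist for $d\le3$, where we prove that at least $n^{1/d}/3$ values occur. Dimension four remains open.

**Keywords:** central region; halfspace depth; simple depth; Tukey depth.

**MSC2020 subject classifications:** 62H05; 52C35.

## 1 Introduction: how simple can a depth be?

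The halfspace depth [3, 11] orders the points of $\mathbb R^d$ from the periphery of a distribution to its centre. With $H_{x,v}=\{y:\langle v,y-x\rangle\ge0\}$, the depth of $x$ with respect to a finite Borel measure $\mu$ is
$$D(x;\mu)=\inf_{v\ne0}\mu(H_{x,v}).$$
By a *dataset* we mean a finite set $X\subset\mathbb R^d$, and $D(x;X)$ is the depth with respect to its counting measure. The points of a dataset are thus distinct and of equal weight.

Laketa, Pokorný and Nagy [7] call a depth *simple* if it takes finitely many values. They prove that this happens if and only if $\mu$ has finite support [7, Theorem 3.3]. By the uniqueness and reconstruction results of [4, 5, 10], a simple depth then determines $\mu$. Their theorem does not relate the number of values to the size of the support. We study that relation for datasets.

Let $m(X)$ be the number of positive values of $D(\cdot;X)$ on $\mathbb R^d$, which is also the number of different central regions. Put
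$$m_d(n)=\min\{m(X):X\subset\mathbb R^d,\ |X|=n\}.$$
On the line, $m_1(n)=\lceil n/2\rceil$. For data in general position in any fixed dimension, $m(X)$ is again of order $n$ (Remark 3.8). One may therefore hope for a quantitative form of the theorem of [7] in which $m_d(n)$ grows at least like a power of $n$. Our main result is that this fails from dimension five on:
$$m_d(n)=O\big((\log n)^8\big)\qquad(d\ge5).$$
In these examples, all $n$ data points are vertices of polylogarithmically many nested central regions. In the other direction we show that
$$m_d(n)\ge \tfrac13\,n^{1/d}\quad(d\le3),\qquad\qquad m_d(n)>\log_d\frac n{d+1}\quad(d\ge2).$$
The last bound is elementary and is included for comparison with the construction.

We know of no earlier examples in a fixed dimension with $m(X)=o(n)$. The closest counting result is that of Bertschinger, Passweg and Schnider [1], who describe the possible histograms of the depths of the data points themselves, in general position. Here the depth is considered on the whole space, and degenerate position is essential. Our use of widely separated scales to restrict the directions of minimizing halfspaces is a discrete counterpart of the role of heavy tails in [2, 8].

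Section 2 constructs a planar measure with few depth values, in which some atoms have mass larger than one. Section 3 uses it to build datasets in $\mathbb R^5$, and then proves the lower bounds.

### Notations

A halfspace $H_{x,v}$ is *minimizing* at $x$ if its mass equals the depth of $x$. For measures with finite support one always exists. Every closed halfspace containing $x$ has mass at least the depth of $x$. The central regions are $D_\alpha=\{x:D(x;X)\ge\alpha\}$ for $\alpha>0$. Inequalities between vectors of $\mathbb R^2$ are meant coordinatewise.

The lower bounds use two known facts about a dataset $X\subset\mathbb R^d$:

- Some point has depth at least $|X|/(d+1)$. This is the centerpoint theorem [9].
- Every $x\in X$ is an extreme point of $D_\alpha$ for $\alpha=D(x;X)$ [6, Theorem 3].

## 2 Preliminaries: nested clusters in the plane

In this section $b\ge4$ and $J\ge3$ are integers.

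**Definition 2.1.** A *cluster of level* $3$ is a list of $b^3$ atoms of mass one, called *light*. A *cluster of level* $j\ge4$ is a list formed by a flank, then $b-2$ clusters of level $j-1$ (its *children*), and then another flank. Each of its *flanks* is a list of $b^2$ atoms of mass $b^{j-3}$, called *heavy*.

A cluster of level $j$ has mass $b^j$, and for $j\ge4$ each of its flanks has mass $b^{j-1}$. The number of its light atoms is
$$L_j=(b-2)^{j-3}b^3\ge(1-2j/b)\,b^j.\tag{2.1}$$

Take a cluster $G$ of level $J$ and two *outer flanks* $A^-,A^+$, each made of $b^2$ heavy atoms of mass $b^{J-2}$. We realize the list $A^-,G,A^+$ as a planar measure $\nu$. The positions of the outer flanks and one further point $p$ are prescribed. We assume only that $A^-,p,A^+$ are the vertices of a convex polygon, in this cyclic order. Let $\Gamma$ be a strictly convex closed curve through these points, and let $\Delta$ be its diameter.

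We process $G$ and its subclusters one at a time, in order of non-increasing level. Just before a cluster $B$ is processed, the atoms are partitioned into the *cells of stage $B$*. These are the single atoms already placed and the maximal unprocessed clusters. Each cell has a representative point on $\Gamma$, and initially $G$ is represented by $p$. Let $p_B$ represent $B$. Choose $r_B\in(0,\Delta)$ so small that, among the closed discs of radius $r_B$ around the representatives,

- no three are met by one line, and
- the disc around $p_B$ is strictly separated by a line from all the others.

Choose $\delta_B\le r_B^2/(100\Delta)$, at most half of the previous $\delta$. Replace $p_B$ by representatives of the flank atoms and children of $B$, or by its light atoms if $B$ has level $3$. Place them in their proper order on an arc of $\Gamma$ within distance $\delta_B$ of $p_B$.

In the resulting measure $\nu$, every atom lies within $2\delta_B$ of the representative of its cell of stage $B$. By taking $\delta_G$ small, we can put $G$ in any given neighbourhood of $p$.

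The atoms in a closed halfplane $H$ form an interval of the cyclic order. If this interval is proper and non-empty, denote by $e^-$ and $e^+$ the atoms just before and just after it. We say that $H$ *cuts* a set of atoms if it contains some but not all of them. Two observations will be used repeatedly.

- **(a)** An interval cut by $H$ contains $e^-$ or $e^+$.
- **(b)** An interval that contains an atom of a child of $B$ and an atom outside $B$ contains a whole flank of $B$.

**Lemma 2.2.** *Let $H$ be minimizing for $\nu$ at $z$, and let $B$ be a cluster with $\nu(B)<\nu(H)$. Suppose that $H$ cuts $B$ and $e^+\in B$. Then the cell $Y$ of stage $B$ that contains $e^-$ is different from $B$, and*
$$\nu(Y\setminus H)\ge\nu(B\cap H).$$
*The same holds with $e^-$ and $e^+$ exchanged.*

*Proof.* The point $z$ lies in the convex hull of $\Gamma$. Also $\|z-p_B\|>r_B$, since otherwise the separating line would give $D(z;\nu)\le\nu(B)$. The boundary of $H$ passes within $2\delta_B$ of $p_B$. A rotation about $z$ by an angle at most $8\delta_B/r_B$ therefore turns $H$ into a halfplane $H'$ that misses $B$.

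An atom that changes sides lies within $8\Delta\delta_B/r_B$ of the boundary of $H$, so the representative of its cell lies within $r_B$ of that line. By the choice of $r_B$, all such atoms belong to $B$ and to at most one other cell $Y$. Since $\nu(H')\ge\nu(H)$, this cell exists and
$$\nu(Y\setminus H)\ge\nu(H'\setminus H)\ge\nu(H\setminus H')\ge\nu(B\cap H)>0.$$

It remains to show that $e^-\in Y$. Suppose that $H$ and $H'$ share an atom. Then their atoms together form an interval larger than that of $H$. It does not contain $e^+$, so $e^-\in H'\setminus H$, and hence $e^-\in Y$. If they share no atom, all atoms of $H$ lie in $B\cup Y$. As $\nu(H)>\nu(B)$, the halfplane $H$ cuts $Y$, and (a) gives $e^-\in Y$. □

**Lemma 2.3.** *Every value of $D(\cdot;\nu)$ that does not exceed $b^J$ belongs to*
$$S_J=\{k\,b^i:\ k=0,\dots,b^5,\ \ i=0,\dots,J-1\}.$$

*Proof.* Let $H$ be a minimizing halfplane. We may assume that $b^j<\nu(H)\le b^{j+1}$ with $5\le j<J$. We claim that $H$ cuts no cluster of level $j-2$. The atoms outside those clusters have masses divisible by $b^{j-4}$, so the claim gives $b^{j-4}\mid\nu(H)$ and proves the lemma.

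Suppose that $H$ cuts a cluster $B''$ of level $j-2$, say with $e^+\in B''$. Let $B''\subset B'\subset B$, where $B'$ and $B$ have levels $j-1$ and $j$. Since $\nu(H)>\nu(B)$, observation (b) gives
$$\nu(B\cap H)>b^{j-1},\qquad\nu(B'\cap H)>b^{j-2}.\tag{2.2}$$
By Lemma 2.2, the cell of stage $B$ containing $e^-$ has mass greater than $b^{j-1}$. It is therefore either a single atom of mass at least $b^j$, or a cluster $\widetilde B$ of level $j$ that is processed after $B$.

In the first case $J\ge j+2$. The ancestor of $B$ of level $j+2$ has no atom of mass above $b^{j-1}$, so it does not contain $e^-$. Apply (b) to the interval formed by $e^-$ and the atoms of $H$. It shows that $H$ contains a flank of that ancestor, in addition to an atom of $B''$. Hence $\nu(H)>b^{j+1}$, a contradiction.

In the second case, apply Lemma 2.2 to $B'$. By (2.2), the cell of stage $B'$ containing $e^-$ has mass greater than $b^{j-2}$. The flank atoms of $\widetilde B$ are cells of that stage and have mass $b^{j-3}$, so $e^-$ lies in a child of $\widetilde B$. By (b), $H$ contains a flank of $\widetilde B$, so $\nu(\widetilde B\cap H)\ge b^{j-1}$.

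Now apply Lemma 2.2 to $\widetilde B$. At that stage $B$ has already been processed, and the cell containing $e^+$ is $B'$. We obtain $\nu(B'\setminus H)\ge b^{j-1}=\nu(B')$. This is impossible, because $H$ contains an atom of $B'$. □

## 3 Datasets with few depth values

**Theorem 3.1.** *There is an absolute constant $c_0$ such that $m_d(n)\le c_0(\log n)^8$ for all $d\ge5$ and $n\ge2$.*

The idea is to replace each heavy atom by distinct points that have the same image under a central projection of $\mathbb R^5$ onto a plane. The centre of such a projection is a two-dimensional flat. Putting many data points in that flat forces the relevant hyperplanes to contain it, so that the depth is computed in the projection.

All these auxiliary points must themselves produce few depth values. We arrange this by using three projections and a sequence of shrinking layers. The points that act as light atoms for one projection in one layer supply the heavy atoms and the centre for another projection in the next layer.

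*Proof.* Embedding a dataset in a larger space does not change $m(X)$, so it suffices to treat $d=5$ and large $n$. The letter $c$ denotes positive absolute constants.

**Step 1: Sites.** Let $V\cong\mathbb R^5$ be the subspace of $(\mathbb R^2)^3$ where the six coordinates sum to zero. Let $\pi_1,\pi_2,\pi_3:V\to\mathbb R^2$ be the projections, with indices read modulo $3$, and put $E_i=\ker\pi_i$. Then $\dim E_i=3$, and $E_i+E_j=V$ for $i\ne j$.

In the open cone $\{x\in E_i:\pi_{i+1}x>0,\ \pi_{i+2}x<0\}$ of $E_i$, choose vectors $a_{i,1},\dots,a_{i,24}$, any three of which are linearly independent. In the same cone choose linearly independent $\omega_{i,1},\omega_{i,2},\omega_{i,3}$, and let $h_i$ be a linear combination of these three with negative coefficients. The $52$ vectors $\pm a_{i,r}$, $\omega_{i,r}$, $h_i$ are the *sites of class $i$*.

A site $s$ is *$j$-positive* if $\pi_js>0$, and *$j$-negative* if $\pi_js<0$. Every site is $j$-positive for exactly one $j$, and for each $j$ there are $52$ such sites.

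Rescale the chosen vectors by rapidly increasing factors, so that for each $j$ the projections $\pi_js$ of the $j$-positive sites are totally ordered by $<$. After a small perturbation, $\pi_{i+1}$ is also injective on the plane $\Omega_i$ through $\omega_{i,1},\omega_{i,2},\omega_{i,3}$. Let $\lambda_i$ be the linear functional on $E_i$ that equals $1$ on $\Omega_i$.

For a $j$-positive site $s$ of class $i$, fix a plane in $E_i$ through $s$ that $\pi_j$ maps bijectively onto $\mathbb R^2$. For $s=\omega_{i,r}$ take the plane $\Omega_i$. Denote the inverse map by $y\mapsto s(y)$. Choose closed discs $U_s$ around the points $\pi_js$ so small that the following hold for $y\in U_s$.

1. The projections of $s(y)$ have the same signs as those of $s$. The discs of the $j$-positive sites are totally ordered by $<$.
2. Any four points $s(y)$, one for each of $s=\omega_{i,1},\omega_{i,2},\omega_{i,3},h_i$, have the origin in the interior of their convex hull in $E_i$. In particular, $\lambda_i(h_i(y))<0$.
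3. For every $\tau\in E_i$ and all but at most two indices $r$, one of the sites $s=\pm a_{i,r}$ satisfies $\langle\tau,s(y)\rangle\ge c\|\tau\|$ for all $y\in U_s$.

Property 3 follows by compactness from the independence of any three of the $a_{i,r}$.

Let $v(\varphi)$ be the unit vector in $\mathbb R^2$ at angle $\pi/4+\varphi$, and put $y_0=-v(0)$. Let $\bar\lambda\ge1$ bound all the numbers $|\lambda_i(s(y))|$ with $s$ of class $i$ and $y\in U_s$. Put
$$C_0=(1+\bar\lambda)\Big(1+\max_s\max_{y\in U_s}\|y\|\Big).$$

For every $z\in V$ we have $\sum_i\langle v(0),\pi_iz\rangle=0$. Hence, if $\langle v(\varphi),\pi_iz\rangle\le0$ for all $i$ and all $|\varphi|\le\pi/8$, then $z=0$. By compactness there is an absolute constant $C$ such that
$$\|z\|>C\quad\Longrightarrow\quad\langle v(\varphi),\pi_iz\rangle>C_0\ \text{ for some } i \text{ and some } |\varphi|\le\pi/8.\tag{3.1}$$
Finally, put $K=(C+2)(1+\bar\lambda)$.

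**Step 2: Sizes of the layers.** Let $b=2000\lceil\log_2n\rceil$. Call a number *admissible* if it equals $rL_J$ for integers $J\ge3$ and $10\le r\le10(b-2)$. Every real $x\ge10b^3$ has an admissible number in $[x/1.1,\,x]$.

Set $\ell_0=\dots=\ell_{52}=10b^3$, and write $\Lambda_t=\ell_0+\dots+\ell_{t-1}$. For $t\ge53$, let $\ell_t$ be the largest admissible number not exceeding
$$\min\{\Lambda_t/53,\ \ n/156-\Lambda_t\},$$
as long as there is one. Let $T$ be the last index so obtained.

Each step either multiplies $\Lambda_t$ by at least $60/59$ or divides $n/156-\Lambda_t$ by at least $11$. Hence $T=O(\log n)$. The remainder $n'=n-156\Lambda_{T+1}$ satisfies $0\le n'<1560b^3$. The displayed minimum grows by a factor of at most $54/53$ per step, so $\ell_t\le2\ell_{t-1}$ for all $t\ge1$.

Write $\ell_t=r_tL_{J_t}$ with $r_t,J_t$ as in the definition of admissibility. Then $J_0=3$ and $J_t\le\log_2n$, so (2.1) gives $L_{J_t}\ge0.999\,b^{J_t}$. Put
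$$q_t=52r_t,\qquad M_t=q_tb^{J_t},\qquad N_t=M_0+\dots+M_{t-1}.$$
Since $M_t<52.1\,\ell_t$ and $r_t\ge10$, we have
$$M_t-52\ell_t+2b^{J_t}\le\ell_t/2\le\ell_{t-1}\qquad(1\le t\le T),\tag{3.2}$$
and
$$N_{t+1}\le54\Lambda_t\quad(53\le t\le T),\qquad N_{T+1}\le54\Lambda_{T+1}.\tag{3.3}$$

**Step 3: Planar measures.** Fix $t\in\{0,\dots,T\}$ and $i$. Inside the disc $U_s$ of each $i$-positive site, choose $r_t$ small closed discs that are totally ordered by $<$. This gives discs $Q_1>Q_2>\dots>Q_{q_t}$.

The vectors $v(\varphi)$ with $|\varphi|\le\pi/5$ have positive coordinates. So there is $\theta\in(0,\pi/20)$ with the following property for all $t$ and $i$. Whenever $\|z\|\le C+1$, $|\varphi|,|\varphi'|\le\pi/5$ and $|\varphi-\varphi'|\le\theta$,
$$Q_k\not\subset H_{z,v(\varphi)}\quad\Longrightarrow\quad H_{z,v(\varphi')}\text{ misses }Q_{k+1},\dots,Q_{q_t}.\tag{3.4}$$

Choose angles $\pi/8+\theta=\beta_0>\beta_1>\dots>\beta_{T+1}=\pi/8$, and put $W_t=\{v(\varphi):|\varphi|\le\beta_t\}$. For each $t\le T$ choose $b^2$ distinct angles $\psi\in(\beta_{t+1},\beta_t)$, and let $A_t^\pm$ consist of the points $R\,v(\pm(\psi+\pi/2))$. We have $\langle v(\varphi),v(\pm(\psi+\pi/2))\rangle=\sin(\pm\varphi-\psi)$. For large $R$ it follows that
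$$\langle v,y\rangle\le-K\quad\text{for all }v\in W_{t+1}\text{ and }y\in A_t^-\cup A_t^+,\tag{3.5}$$
and that, for every unit vector $v\notin W_t$,
$$\langle v,y\rangle\ge K\quad\text{for all }y\in A_t^-,\ \text{ or for all }y\in A_t^+.\tag{3.6}$$

Take also $R>C_0$. The centre $p_k$ of $Q_k$ then lies inside the circle carrying $A_t^\pm$, and the line $v(0)^\perp$ separates it from these points. Thus $A_t^-,p_k,A_t^+$ are the vertices of a convex polygon, in this cyclic order. Section 2 provides a cluster $G_k\subset Q_k$ of level $J_t$ with outer flanks $A_t^\pm$.

Let $\mu_{t,i}$ be the sum of $G_1,\dots,G_{q_t}$ and the two outer flanks, each counted once. Its clusters have total mass $M_t$, and the disc $U_s$ of each $i$-positive site holds $\ell_t$ of its light atoms. For $t\ge1$, its heavy atoms, outer flanks included, have total mass at most $\ell_{t-1}$ by (3.2).

**Lemma 3.2.** *For $\|z\|\le C+1$, the minimum*
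$$F_{t,i}(z)=\min_{v\in W_0}\mu_{t,i}(H_{z,v})$$
*is attained in $W_t$. It is at most $M_t$, and it has the form $kb^{J_t}+\sigma$ with $0\le k\le q_t$ and $\sigma\in S_{J_t}$.*

*Proof.* Write $J=J_t$. By (3.5), a halfplane $H_{z,v}$ with $v\in W_{T+1}$ misses the outer flanks, so $F_{t,i}(z)\le M_t$. Let $H$ attain the minimum. If $H$ contains all the clusters, then the minimum is $M_t$ and every $v\in W_{T+1}$ attains it.

Otherwise, let $G_k$ be the first cluster not contained in $H$. Let $\nu$ consist of $G_k$ and the outer flanks, and put $\alpha=D(z;\nu)$. Then
$$\mu_{t,i}(H)\ge(k-1)b^J+\alpha.$$

If $\alpha\ge b^J$, rotate the normal of $H$ into $W_{T+1}$, by an angle at most $\theta$. By (3.4) and (3.5), the new halfplane has mass at most $kb^J$. Hence it attains the minimum, which equals $kb^J$.

If $\alpha<b^J$, take a halfplane $H'$ that is minimizing for $\nu$ at $z$. It contains neither $G_k$ nor a whole outer flank. Its normal is in $W_t$ by (3.6), and it misses the later clusters by (3.4). So $H'$ attains the minimum, which equals $(k-1)b^J+\alpha$. By Lemma 2.3, $\alpha\in S_J$. □

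A narrow strip with normal in $W_0$ meets at most one disc $Q_k$, and no three atoms of a cluster are collinear. We can therefore fix $\gamma>0$ such that, for all $t$, $i$, $z$ and $v\in W_0$,
$$\{y:|\langle v,y-z\rangle|\le\gamma\}\text{ contains at most two light atoms of }\mu_{t,i}.\tag{3.7}$$

**Step 4: The dataset.** Let $\rho_t=\varepsilon^{t^2}$. The parameter $\varepsilon>0$ is chosen last. The symbol $o(1)$ refers to $\varepsilon\to0$ with all other choices fixed, and is uniform over the points and halfspaces under consideration.

The *$i$-coordinates* of $x\in V$ are $(u,f)$, where $u=\pi_ix$ and $f$ is the orthogonal projection of $x$ onto $E_i$. They identify $V$ with $\mathbb R^2\times E_i$.

For $0\le t\le T$ and a $j$-positive site $s$ of class $i$, we define a *block* $P_{t,s}$ of $\ell_t$ points. For each light atom $y\in U_s$ of $\mu_{t,j}$, the block has one point *representing* $y$. Its $i$-coordinates are
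$$(u,f)=(\rho_{t+1}u',\ \rho_t\,s(y)),$$
where $u'$ is chosen as follows.

- If $s=\pm a_{i,r}$, then $u'$ is a fixed point of $A_0^+$ for $r\le12$, and a fixed point of $A_0^-$ for $r>12$.
- If $s=\omega_{i,r}$, then $u'=y_0$.
- If $s=h_i$, we give the point a *label* $y'\in\mathbb R^2$ and set $u'=(1-\lambda)y'+\lambda y_0$, where $\lambda=\lambda_i(s(y))<0$.

The labels are assigned so that each heavy atom of $\mu_{t+1,i}$ labels as many points of $P_{t,h_i}$ as its mass. This is possible by (3.2). All other points, and all points of $P_{T,h_i}$, get the label $y_0$. A point labelled by a heavy atom that lies in a cluster, rather than in an outer flank, is called a *carrier*.

The $156$ blocks with index $t$ form *layer $t$*. Let $X$ consist of all layers and $n'$ further distinct points of norm at most $\rho_{T+2}$. Each point of a block equals $\rho_t(s(y)+o(1))$, so $X$ has exactly $n$ distinct points for small $\varepsilon$.

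Fix $i$ and $v\in W_0$. A point $x\in P_{t,s}$ is of one of three types.

- **(P)** If $s$ is $i$-positive, then $\pi_ix=\rho_t(y+o(1))$, where $x$ represents $y$, and $\langle v,y\rangle\ge c$.
- **(N)** If $s$ is $i$-negative, then $\langle v,\pi_ix\rangle\le-c\rho_t$.
- **(Z)** If $s$ is of class $i$, then $\pi_ix=\rho_{t+1}u'$. For a carrier, $\|u'\|<C_0$. For every other such point, (3.5) gives $\langle v,u'\rangle\le-c$ whenever $v\in W_{\min\{t+2,T+1\}}$.

The points of type (P) in the layers before $t$, together with the carriers of atoms of $\mu_{t',i}$ for $t'<t$, number exactly $N_t$. Here we use that the clusters of $\mu_{0,i}$ have no heavy atoms.

**Lemma 3.3.** *If $1\le t\le T+1$ and $\|z\|>C\rho_t$, then $D(z;X)\le N_t$. For every $z$ we have $D(z;X)\le N_{T+1}+n'$.*

*Proof.* By (3.1), there are $i$ and $v\in W_{T+1}$ with $\langle v,\pi_iz\rangle>C_0\rho_t$. By (P), (N) and (Z), the halfspace $\{x:\langle v,\pi_i(x-z)\rangle\ge0\}$ contains no points other than the $N_t$ just listed. For the second claim, use $v=v(0)$ and an index $i$ with $\langle v,\pi_iz\rangle\ge0$. □

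**Step 5: The depth within a layer.** Let $\|z\|\le C\rho_t$, where $1\le t\le T+1$. In $i$-coordinates write $z=(u_z,f_z)$. A halfspace $H$ with $z$ on its boundary is then $\{g\ge0\}$, where
$$g(u,f)=\langle v,u-u_z\rangle+\langle\tau,f-f_z\rangle,\qquad v\in\mathbb R^2,\ \tau\in E_i.$$

Call $H$ *$i$-flat* if $\|\tau\|\le\eta\|v\|$, and in that case normalize $\|v\|=1$. Here $\eta\in(0,1)$ is small in terms of $\gamma$ and absolute constants, and is fixed before $\varepsilon$. Since $E_i+E_j=V$, a halfspace is $i$-flat for at most one $i$. Call $H$ *aligned* if it is $i$-flat for some $i$ and $v\in W_0$.

**Lemma 3.4.** *If $H$ is not aligned, then $|X\cap H|\ge54\Lambda_t$.*

*Proof.* Fix a layer $t'<t$. Suppose that $H$ is not $i$-flat, and normalize $\|\tau\|=1$, so that $\|v\|<1/\eta$. On the blocks of class $i$ we have $g=\rho_{t'}(\langle\tau,s(y)\rangle+o(1))$. By property 3, $H$ contains at least $22$ of them.

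Suppose instead that $H$ is $i$-flat, so that $v\notin W_0$. By (3.6), there are $12$ indices $r$ for which both blocks $P_{t',\pm a_{i,r}}$ have $\langle v,u'\rangle\ge K$. By property 3, for at least $10$ of these indices one of the two blocks also has $\langle\tau,f\rangle\ge0$. On such a block, $g\ge K\rho_{t'+1}-2C\rho_t>0$.

Thus $H$ contains at least $22+22+10=54$ blocks of each layer $t'<t$. □

For $1\le t'\le\min\{t,T\}$, define the central projection of $z$ by
$$z_{t',i}=\frac{u_z/\rho_{t'}-\lambda_i(f_z)\,y_0/\rho_{t'-1}}{1-\lambda_i(f_z)/\rho_{t'-1}}=\frac{u_z}{\rho_{t'}}+o(1).$$
Then $\|z_{t,i}\|\le C+1$ if $t\le T$, and $z_{t',i}=o(1)$ for $t'<t$. For a unit vector $v\in\mathbb R^2$, consider the affine function
$$g_{t',v}(u,f)=\Big\langle v,\frac u{\rho_{t'}}-z_{t',i}\Big\rangle+\frac{\lambda_i(f)}{\rho_{t'-1}}\,\langle v,z_{t',i}-y_0\rangle.\tag{3.8}$$
It vanishes at $z$ and on the three blocks $P_{t'-1,\omega_{i,r}}$. At a point $x\in P_{t'-1,h_i}$ with label $y'$, substitution gives
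$$g_{t',v}(x)=(1-\lambda)\,\langle v,y'-z_{t',i}\rangle,\qquad 1-\lambda>0.\tag{3.9}$$

**Lemma 3.5.** *Let $H$ be $i$-flat with $v\in W_0$. If $t\le T$, then $|X\cap H|\ge N_t+F_{t,i}(z_{t,i})-2$. If $t=T+1$, then $|X\cap H|\ge N_{T+1}$.*

*Proof.* Consider first the points of type (P). In a layer $t'<t$ they satisfy
$$g/\rho_{t'}=\langle v,y\rangle+O(\eta)+o(1)>0,$$
so all of them lie in $H$. In layer $t$ they satisfy $g/\rho_t=\langle v,y-z_{t,i}\rangle+O(\eta)+o(1)$. By (3.7), $H$ contains the points representing all but at most two of the light atoms of $\mu_{t,i}$ in $H_{z_{t,i},v}$.

Now fix $1\le t'\le\min\{t,T\}$. We claim that the number of points of type (Z) in layer $t'-1$ that lie in $H$ is at least the heavy mass of $\mu_{t',i}$ in $H_{z_{t',i},v}$.

If $H$ contains a whole block $P_{t'-1,\omega_{i,r}}$, the claim follows from (3.2). Otherwise, choose points $w_r\in P_{t'-1,\omega_{i,r}}\setminus H$ for $r=1,2,3$. Let $x\in P_{t'-1,h_i}$ have its label in $H_{z_{t',i},v}$. We have $\|f_z\|=o(\rho_{t'-1})$. By property 2, some convex combination $x'$ of $x,w_1,w_2,w_3$, with all coefficients positive, has $f$-coordinate $f_z$.

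By (3.9), $g_{t',v}(x')\ge0$. On the plane $\{f=f_z\}$ we have $g=\rho_{t'}g_{t',v}$, so $g(x')\ge0$. Since $g(w_r)<0$ for each $r$, it follows that $x\in H$. This proves the claim.

For $t'<t$ we have $z_{t',i}=o(1)$, so $H_{z_{t',i},v}$ contains all clusters of $\mu_{t',i}$. Adding the contributions gives $N_t$, plus at least $\mu_{t,i}(H_{z_{t,i},v})-2$ if $t\le T$. □

**Lemma 3.6.** *If $t\le T$ and $F_{t,i}(z_{t,i})<M_t$, then $D(z;X)\le N_t+F_{t,i}(z_{t,i})+2$.*

*Proof.* By Lemma 3.2, choose $v\in W_t$ attaining $F_{t,i}(z_{t,i})$. The halfplane $H_{z_{t,i},v}$ misses an atom of some cluster, so $\langle v,z_{t,i}\rangle\ge c$. We use (3.8) to find the points of $X$ with $g_{t,v}\ge0$.

- *Type (Z) in a layer $t'\le t-2$.* Since $\rho_t/\rho_{t-1}=o(\rho_{t'+1}/\rho_{t'})$, we have $g_{t,v}=(\rho_{t'+1}/\rho_t)(\langle v,u'\rangle+o(1))$. By (Z), this is negative except possibly at carriers.
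- *Type (Z) in layer $t-1$.* On the blocks of the sites $\pm a_{i,r}$, (3.5) gives $g_{t,v}\le-K+\bar\lambda+(C+1)(1+\bar\lambda)<0$. On the blocks of the sites $\omega_{i,r}$, the function is zero. On the block of $h_i$, it is non-negative exactly when the label lies in $H_{z_{t,i},v}$, which excludes the label $y_0$.
- *Type (N) in a layer $t'\le t$.* Here $g_{t,v}\le(\rho_{t'}/\rho_t)(-c+o(1))<0$.
- *Type (P) in a layer $t'\le t$.* We count all those with $t'<t$. In layer $t$ we have $g_{t,v}=\langle v,y-z_{t,i}\rangle+o(1)$. By (3.7), the number of these points with $g_{t,v}\ge0$ exceeds the number of light atoms in $H_{z_{t,i},v}$ by at most two.
- *All remaining points.* They have $u=o(\rho_t)$ and $f=O(\rho_t)$, so $g_{t,v}=-\langle v,z_{t,i}\rangle+o(1)<0$.

Apart from the three blocks $P_{t-1,\omega_{i,r}}$, at most $N_t+F_{t,i}(z_{t,i})+2$ points therefore have $g_{t,v}\ge0$. Replace $g_{t,v}$ by $g_{t,v}-\delta\lambda_i(f-f_z)$ with a sufficiently small $\delta>0$. This removes those three blocks, adds no point, and keeps $z$ on the boundary. □

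We can now count the values. Let $53\le t\le T$ and $C\rho_{t+1}<\|z\|\le C\rho_t$. Put $F=\min_iF_{t,i}(z_{t,i})$, so that $F\le M_t$.

Lemmas 3.4 and 3.5, together with (3.3), give $D(z;X)\ge N_t+F-2$. If $F<M_t$, Lemma 3.6 gives $D(z;X)\le N_t+F+2$. If $F=M_t$, Lemma 3.3 gives $D(z;X)\le N_{t+1}=N_t+F$. Thus
$$|D(z;X)-N_t-F|\le2.$$
By Lemma 3.2, these points $z$ produce at most $5(q_t+1)|S_{J_t}|=O(J_tb^6)$ depth values.

If $\|z\|>C\rho_{53}$, then $D(z;X)\le N_{53}=O(b^3)$ by Lemma 3.3. If $\|z\|\le C\rho_{T+1}$, then Lemmas 3.3–3.5 and (3.3) give $N_{T+1}\le D(z;X)\le N_{T+1}+n'$, where $n'=O(b^3)$. Since $T$, $J_t$ and $b$ are all $O(\log n)$, we conclude that $m(X)=O((\log n)^8)$. □

For $d>5$ the examples can be made full-dimensional by adding at most $d$ points. Indeed, adding one point outside the affine hull of a dataset leaves the depth on that hull unchanged, and gives depth at most one elsewhere.

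### Lower bounds and low dimensions

The construction puts a large part of the data in flats of small dimension. Part (ii) of the next theorem shows that this is unavoidable. In dimensions two and three, a flat of codimension two cannot hold enough points.

**Theorem 3.7.** *Let $d\ge2$, let $X\subset\mathbb R^d$ have $n\ge1$ points, and put $m=m(X)$. Let $\kappa$ be the largest number of points of $X$ in a flat of dimension $d-2$. Then*

*(i) $n<(d+1)\,d^m$;*

*(ii) $\displaystyle\frac{d-1}{d+1}\,n\le\kappa\binom{dm+1}{2}$;*

*(iii) $n\le9m^2$ if $d=2$, and $n\le24m^3$ if $d=3$.*

*Proof.* Let $0=\alpha_0<\alpha_1<\dots<\alpha_m$ be the depth values. By the centerpoint theorem, $\alpha_m\ge n/(d+1)$.

The region $D_{\alpha_i}$ is the intersection of the convex hulls of all $Y\subseteq X$ with $|X\setminus Y|\le\alpha_{i-1}$. It is therefore a polytope defined by finitely many closed halfspaces whose complements contain at most $\alpha_{i-1}$ data points each. Take a vertex $z_i$ of this polytope, at which $d$ linearly independent constraints are tight. We obtain $d$ open halfspaces with linearly independent inner normals, each with $z_i$ on its boundary and each containing at most $\alpha_{i-1}$ data points.

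For (i), take a generic positive combination $w$ of these normals. Every data point of $H_{z_i,w}$ other than $z_i$ lies in one of the $d$ open halfspaces. Hence $\alpha_i\le d\alpha_{i-1}+1$, and so $\alpha_m<d^m$.

For (ii), let $\Pi$ be one of the boundary hyperplanes just chosen. Let $I(\Pi)$ be the set of indices for which it was chosen, with smallest element $i$ and largest element $i'$. One open side of $\Pi$ contains at most $\alpha_{i-1}$ data points, and $z_{i'}\in\Pi$.

Tilt this side slightly about $z_{i'}$, in a generic direction and in the opposite direction. The two resulting closed halfspaces divide the data points of $\Pi\setminus\{z_{i'}\}$ between them. One of them thus contains at most $\alpha_{i-1}+(|X\cap\Pi|+1)/2$ points, and
$$\sum_{l\in I(\Pi)}(\alpha_l-\alpha_{l-1})\le\alpha_{i'}-\alpha_{i-1}\le\frac{|X\cap\Pi|+1}{2}.\tag{3.10}$$

Sum (3.10) over the $p\le dm$ distinct hyperplanes. Each index $l$ is counted $d$ times, and two hyperplanes share at most $\kappa$ data points. Therefore
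$$\frac{2dn}{d+1}\le2d\alpha_m\le p+\sum_\Pi|X\cap\Pi|\le p+n+\kappa\binom p2,$$
which gives (ii).

For (iii), if $d=2$ then $\kappa=1$, and (ii) gives $n\le3m(2m+1)\le9m^2$. Data points of equal depth are extreme points of the same convex set, so a line contains at most two of them. If $d=3$, it follows that $\kappa\le2m$, and (ii) gives $n\le6m^2(3m+1)\le24m^3$. □

**Remark 3.8.** If no hyperplane contains more than $d$ data points, then (3.10) bounds every gap $\alpha_l-\alpha_{l-1}$ by $(d+1)/2$. Hence $m(X)\ge2n/(d+1)^2$ for data in general position.

### Conclusions

For datasets of distinct points, the characterization of simple depths in [7] has a polynomial quantitative form in dimensions at most three. It has none in dimensions five and higher, where the least number of depth values lies between constant multiples of $\log n$ and $(\log n)^8$. We have not optimized the exponent $8$, and we do not claim that the exponents $1/2$ and $1/3$ in Theorem 3.7 are sharp.

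Neither method settles dimension four. There, Theorem 3.7 only forces a two-dimensional flat containing many data points. Our construction needs many data points in the centre of a projection onto a plane. In $\mathbb R^4$ that centre is a line, which can hold at most $2m(X)$ of them.
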